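# The Limits of Sequential Load Coordination in the Majorization Order

Claude

*Autonomous unpublished manuscript*

Abstract— **Flexible loads that may be switched on in any prescribed number of $T$ time slots can be scheduled one at a time, without revision, so that the total load profile is least in the majorization order after every arrival and for every base load. We determine how far this property extends. For on/off loads we give a complete classification. The slots must split into blocks, and each block carries either loads of the original kind or copies of a single sparse paving matroid, apart from loads that are constant on it. An explicit rule is optimal for the second kind, of which there are doubly exponentially many. For every other family of on/off loads and infinitely many $N$, some instance with $N$ loads forces an additive loss of at least $N/(2T+2)$ after one of its arrivals, even if the instance is known in advance. The order $N/T$ cannot be improved. For multi-rate loads, we identify the unique largest family that contains the original loads and retains exact optimality. For arbitrary families of polymatroidal loads, a pairwise condition decides between a loss of at most $T^2/8$ and the same linear lower bound.**

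## I. Introduction

A system operator that coordinates flexible loads has two aims. The total load profile should be smooth, and a charging profile that has been promised to a customer should not be changed. These aims usually conflict, because the best schedule for the first customers depends on who arrives later.

Mo, Chen, and Qiu [1] found a setting without this conflict; full proofs appear in [2]. Each load needs one unit of energy in each of $r$ freely chosen slots, where $r$ may depend on the load. Giving each arrival the currently lowest slots then keeps the total profile least in the majorization order. They observe that a simple algorithm will not work in general when loads have different time windows.

This leads to the question of exactly which families of loads can be coordinated in this way. Existing work addresses neighboring questions. Least elements exist offline under all polymatroid constraints [3], [4], and approximate majorization is achievable in online load balancing [5]. Recently, greedy allocation was proved minimax optimal against an adversary that may present arbitrary polymatroids, for both divisible [6] and indivisible [7] resources. For copies of one matroid, greedy base packing converges to the optimal average profile [8]. None of these results identifies the families for which commitment is free, or bounds its cost for every other family.

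In this paper, we answer the question for all on/off loads, and for all multi-rate families that contain the loads of [1]. Both answers include loads that are not symmetric in the time slots. The limits come from a lower bound that uses at most two load types and applies to every schedule. For polymatroidal loads, we also show that the obstruction behind this bound is the only cause of unbounded loss.

The remaining sections are arranged as follows. Section II collects the tools, and Section III defines the problem. Section IV contains the results and their proofs. Section V gives numerical examples, and Section VI concludes.

## II. Notation and Preliminaries

The slots form the set $\mathcal T=\{1,\dots,T\}$. We write $x(A)=\sum_{t\in A}x_t$, and $A+i$ and $A-i$ for adding and removing an element. The indicator vector of $A$ is $\mathbf 1_A$, and $e_i=\mathbf 1_{\{i\}}$. The sets $\{x\le v\}=\{t:x_t\le v\}$ are the *sublevel sets* of $x$. More generally, $A$ is a *lower set* of $x$ if $x_i\le x_j$ whenever $i\in A$ and $j\notin A$.

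### A. Majorization

Let $\sigma_k(x)$ be the sum of the $k$ largest entries of $x$, and let
$$\Psi_v(x)=\sum_t\max\{v-x_t,0\}.$$
For vectors with equal sums, $x\prec y$ means that $\sigma_k(x)\le\sigma_k(y)$ for all $k$. Equivalently, $\Psi_v(x)\le\Psi_v(y)$ for all real $v$ [9]. For integer vectors, integer $v$ suffice. An element of a set is *least* if it is majorized by every element of the set.

### B. Base Sets

All submodular functions below are integer-valued and vanish at $\emptyset$. For such a function $f$, let
$$\mathcal P(f)=\{x\in\mathbb R^T: x(A)\le f(A)\ \text{for all }A,\ \ x(\mathcal T)=f(\mathcal T)\}.$$
The integer points of this polytope form the *base set* $\mathcal B(f)$. A set $A$ is *tight* for $x$ if $x(A)=f(A)$.

For disjoint $L,K\subseteq\mathcal T$ with $K\ne\emptyset$, the *minor* $f_{L,K}$ is the function $A\mapsto f(L\cup A)-f(L)$ on subsets of $K$. A submodular function $h$ on $K$ is

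- *connected* if $h(A)+h(K\setminus A)>h(K)$ whenever $\emptyset\ne A\ne K$;
- *uniformly dense* if $h(A)\ge |A|\,h(K)/|K|$ for all $A$, that is, if $\mathcal P(h)$ contains a constant vector.

**Theorem 2.1 ([3], [4], [10], [11]):** Let $f$ and $g$ be submodular.

(a) The polytope $\mathcal P(f)$ is the convex hull of $\mathcal B(f)$, and $f(A)=\max_{x\in\mathcal B(f)}x(A)$. The tight sets of a point are closed under union and intersection. A point minimizes $p\cdot x$ over $\mathcal P(f)$ if and only if all sublevel sets of $p$ are tight for it.

(b) The points of $\mathcal P(f)$ that are tight on a chain $\emptyset=L_0\subset\dots\subset L_l=\mathcal T$ are exactly the concatenations of points of the polytopes $\mathcal P(f_{L_{k-1},L_k\setminus L_{k-1}})$.

(c) $\mathcal B(f+g)=\mathcal B(f)+\mathcal B(g)$.

(d) If $f(A)+g(\mathcal T\setminus A)\ge f(\mathcal T)=g(\mathcal T)$ for all $A$, then $\mathcal B(f)\cap\mathcal B(g)\ne\emptyset$.

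(e) The set $\mathcal B(f)$ has a least element. For each integer $v$,
$$\min_{x\in\mathcal B(f)}\Psi_v(x)=\max_A\,\big(v|A|-f(A)\big).$$

For $s\in\mathcal B(f)$ we have $\Psi_v(s)\ge v|A|-s(A)\ge v|A|-f(A)$. Hence, by (e), $s$ is least if and only if for every integer $v$ there is a tight set $A$ with
$$\{s<v\}\subseteq A\subseteq\{s\le v\}.\tag{1}$$

### C. Matroids

Base sets of zero-one vectors are the basis families of matroids, with $f$ the rank function. We identify such vectors with subsets and follow the terminology of [12].

**Theorem 2.2 (Tutte; see [12, Sec. 4.3]):** If a matroid $M$ is connected and $e$ is an element, then $M\setminus e$ or $M/e$ is connected.

A matroid of rank $r$ is *sparse paving* if all sets with fewer than $r$ elements are independent and all sets with more than $r$ elements are spanning. Except when $r$ is zero or the size of the ground set, these matroids are exactly those obtained as follows. Choose a family of *forbidden* $r$-sets such that $|H\setminus H'|\ge2$ for distinct members $H,H'$, and allow every other $r$-set as a basis. Each forbidden set is both a circuit and a hyperplane. If nothing is forbidden, the matroid is *uniform*.

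Connectedness, uniform density, and the sparse paving property are all preserved by duality.

## III. Problem Formulation

A *load* is a finite nonempty set $\mathcal X\subset\mathbb N^T$ of feasible charging profiles, all with the same total energy. It is *on/off* if $\mathcal X\subseteq\{0,1\}^T$, and *polymatroidal* if it is a base set. The loads of [1] are
$$\mathcal U_r=\{\mathbf 1_A:|A|=r\},$$
and the multi-rate loads considered there are sums of these.

A *menu* is a family of loads. An instance consists of a base load $d\in\mathbb N^T$ and a sequence $\mathcal X_1,\dots,\mathcal X_N$ from the menu, with repetitions allowed. A *schedule* selects $x^n\in\mathcal X_n$ for each $n$. After $n$ arrivals, its profile and the set of profiles feasible in hindsight are
$$s^n=d+x^1+\dots+x^n,\qquad \mathcal S_n=d+\mathcal X_1+\dots+\mathcal X_n.$$
Its *loss* is
$$\Delta_n=\max_k\ \max_{s\in\mathcal S_n}\big(\sigma_k(s^n)-\sigma_k(s)\big).$$
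Thus $\Delta_n=0$ exactly when $s^n$ is least in $\mathcal S_n$. Taking $k=T-|A|$ shows that
$$\Delta_n\ge s(A)-s^n(A)\quad\text{if $A$ is a lower set of } s\in\mathcal S_n.\tag{2}$$

A *sequential rule* selects $x^n$ knowing only the menu, $d$, and $\mathcal X_1,\dots,\mathcal X_n$. The *greedy rule* makes $s^n$ least in $s^{n-1}+\mathcal X_n$. For $\mathcal U_r$, this means choosing a lower set of size $r$.

**Definition 1:** A menu is *exact* if some sequential rule has $\Delta_n=0$ for every instance and every $n$.

**Definition 2:** A menu is *compatible* if its loads are polymatroidal and, for all members $\mathcal B(f),\mathcal B(g)$, possibly equal, and all $L,K$,
$$f_{L,K}\text{ is connected}\ \Longrightarrow\ g_{L,K}\text{ is uniformly dense}.$$

**Remark 1:** For $f=g$, this condition was used by Bach [13] to ensure that level sets only merge along a regularization path.

## IV. Analysis of Sequential Coordination

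We first separate bounded loss from linear loss. We then find the largest exact extension of the menu of [1] and classify the exact on/off menus. Finally, we show that the lower bound has the right order.

### A. Bounded Loss or Linear Loss

**Theorem 4.1:** Consider a menu of polymatroidal loads.

(i) If it is not compatible, then for infinitely many $N$ there is an instance with $N$ loads, of at most two types, on which every schedule satisfies
$$\max_{n\le N}\Delta_n\ge\frac{N}{2T+2}.\tag{3}$$

(ii) If it is compatible, then some sequential rule always satisfies $\Delta_n\le T^2/8$.

*Proof of (i):* Let $f_{L,K}$ be connected and let $h=g_{L,K}$ fail to be uniformly dense. Put $m=|K|$, $r=h(K)$, and
$$D=\max_{A\subseteq K}\big(r|A|-m\,h(A)\big)\ge1.$$
Fix a maximizer $A$.

By Theorem 2.1(e) and (b), there is $y\in\mathcal B(mg)$, tight on $L$ and $L\cup K$, with $\sum_{t\in K}\max\{r-y_t,0\}=D$. Define $w_t=r-y_t$ on $K$ and $w_t=0$ elsewhere. Since $y(K)=mr$, the vector $w$ is a sum of $D$ vectors $e_j-e_i$ with $i,j\in K$.

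Fix one of these vectors. Because $f_{L,K}$ is connected, Theorem 2.1(d) shows that $\mathcal B(f_{L,K})$ meets its translate by $e_i-e_j$. By (b), there is then $u\in\mathcal B(f)$, tight on $L$ and $L\cup K$, with $u+e_j-e_i\in\mathcal B(f)$. Summing over the $D$ vectors gives $z$ such that $z,\,z+w\in\mathcal B(Df)$ and $z$ is tight on $L$ and $L\cup K$.

For an integer $q\ge1$, present $qD$ copies of $\mathcal B(f)$ followed by $qm$ copies of $\mathcal B(g)$, so that $N=q(D+m)$. For a large integer $\gamma$, let $d_t$ be $0$ on $L$, $\gamma-qz_t$ on $K$, and $2\gamma$ elsewhere. The profiles
$$a=d+qz\in\mathcal S_{qD},\qquad b=a+q(w+y)\in\mathcal S_N$$
are constant on $K$. Every set between $L$ and $L\cup K$ is a lower set of both.

Take any schedule and write $s=s^{qD}$. Tightness of $z$ gives $s(L)\le a(L)$ and $s(L\cup K)\le a(L\cup K)$. Applying (2) to $L\cup(K\setminus A)$, we obtain
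$$s(L\cup A)=s(L)+s(L\cup K)-s\big(L\cup(K\setminus A)\big)\le a(L\cup A)+\Delta_{qD}.$$
The remaining loads add at most $qm\,g(L\cup A)$ to $L\cup A$, whereas
$$b(L\cup A)-a(L\cup A)=q\big(m\,g(L)+r|A|\big)=qm\,g(L\cup A)+qD.$$
A second application of (2) yields
$$\Delta_{qD}+\Delta_N\ge qD=\frac{ND}{D+m}\ge\frac N{T+1}.\qquad\blacksquare$$

Since this holds for every schedule of one fixed instance, neither foresight nor randomization avoids the loss.

To prove (ii), we construct an optimal fractional schedule and then round it. The invariance proved in the first step is Yu's sufficient condition for decomposing a proximal map [14]. The second step adapts the analysis of greedy carpooling [15].

*Proof of (ii):* Write $\mathcal X_n=\mathcal B(f_n)$. Starting from $\hat s^0=d$, choose $\hat x^n\in\mathcal P(f_n)$ to minimize the Euclidean norm of $\hat s^n=\hat s^{n-1}+\hat x^n$.

*Step 1: the fractional schedule is optimal.* Fix $i$. Let $\mathcal C$ be the closed convex cone of vectors $p$ for which $\hat x^i$ minimizes $p\cdot x$ over $\mathcal P(f_i)$. First-order optimality gives $\hat s^i\in\mathcal C$. We show by induction that $\hat s^n\in\mathcal C$ for all $n\ge i$.

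Write $s=\hat s^{n-1}\in\mathcal C$, $x=\hat x^n$, and $z=s+x$. Let $p$ be the projection of $z$ onto $\mathcal C$, and let $F$ be the face of $\mathcal P(f_i)$ on which the linear function defined by $p$ is minimized. Extend the sublevel sets of $p$ to a maximal chain $(L_k)$ of sets that are tight throughout $F$. Put $K_k=L_k\setminus L_{k-1}$.

Each minor $(f_i)_{L_{k-1},K_k}$ is connected, since a separation would extend the chain. Moreover, the sum over $K_k$ is constant on $F$, so $p\pm\epsilon\mathbf 1_{K_k}\in\mathcal C$ for small $\epsilon$. Therefore $(z-p)(K_k)=0$.

By compatibility and Theorem 2.1(b), some $y\in\mathcal P(f_n)$ is tight on the chain and constant on each $K_k$. It follows that
$$(z-p)\cdot y=0,\qquad p\cdot(x-y)\ge0.$$
The choice of $x$ gives $z\cdot(y-x)\ge0$. Together, these imply $(z-p)\cdot x\le0$. On the other hand, the projection inequality gives
$$(z-p)\cdot x=\|z-p\|^2+(z-p)\cdot(p-s)\ge\|z-p\|^2.$$
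Hence $z=p\in\mathcal C$.

Consequently, each $A=\{\hat s^n\le v\}$ is tight for all of $\hat x^1,\dots,\hat x^n$. For every $s'\in\mathcal S_n$,
$$\Psi_v(s')\ge v|A|-s'(A)\ge v|A|-\hat s^n(A)=\Psi_v(\hat s^n).$$
Thus $\hat s^n\prec s'$.

*Step 2: rounding.* Choose $x^n\in\mathcal B(f_n)$ to minimize the Euclidean norm of $\varepsilon^n=s^n-\hat s^n$. We claim that $\sigma_k(\varepsilon^n)\le k(T-k)/2$ for $0\le k\le T$.

Suppose this first fails at $n$, and let $k$ be the smallest maximizer of $\sigma_k(\varepsilon^n)-k(T-k)/2$. Then $0<k<T$. Comparison with $k-1$ and $k+1$ shows that the $k$th largest entry of $\varepsilon^n$ exceeds the next by more than one.

Let $A$ index the $T-k$ smallest entries. For $j\in A$ and $i\notin A$, replacing $x^n$ by $x^n+e_j-e_i$ would reduce the norm. This replacement is therefore infeasible, so some tight set contains $j$ but not $i$. Intersecting over $i$ and taking the union over $j$ shows that $A$ is tight for $x^n$. Hence $x^n(\mathcal T\setminus A)\le\hat x^n(\mathcal T\setminus A)$, and
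$$\sigma_k(\varepsilon^n)\le\varepsilon^{n-1}(\mathcal T\setminus A)\le k(T-k)/2,$$
a contradiction. We conclude that $\sigma_k(s^n)\le\sigma_k(\hat s^n)+T^2/8$. $\blacksquare$

### B. The Largest Exact Extension

Call a submodular function $f$ *chain-concave* if
$$f(A)-f(A-j)\ge f(A+i)-f(A)\qquad\text{for all }A,\ j\in A,\ i\notin A.\tag{4}$$
The function $\min\{|A|,r\}$ of $\mathcal U_r$ has this property.

**Proposition 1:** Let $s$ be least in $\mathcal B(g)$, and let $f$ be chain-concave. If $s+x$ is least in $s+\mathcal B(f)$, then it is least in $\mathcal B(g+f)$.

*Proof:* Fix an integer $v$ and put $\phi(A)=v|A|-s(A)-f(A)$. By Theorem 2.1(e), $\Psi_v(s+x)=\max\phi$. It suffices to find a maximizer $A'$ with $s(A')=g(A')$, because then $\Psi_v(s+x)=v|A'|-(g+f)(A')$.

Take an inclusion-minimal maximizer $A$. If $A=\mathcal T$, we are done. Otherwise put
$$\lambda=\max_{i\notin A}\big(f(A+i)-f(A)\big),\qquad w=v-\lambda.$$
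For $j\in A$, minimality and (4) give $v-s_j>f(A)-f(A-j)\ge\lambda$. For $i\notin A$, the inequality $\phi(A+i)\le\phi(A)$ gives $v-s_i\le\lambda$. Thus $A=\{s<w\}$.

By (1), there is $A'$ with $s(A')=g(A')$ and $A\subseteq A'\subseteq\{s\le w\}$. Submodularity gives
$$\phi(A')-\phi(A)\ge|A'\setminus A|\,(v-w-\lambda)=0.\qquad\blacksquare$$

The next theorem assumes no convexity of the loads.

**Theorem 4.2:** A menu containing $\mathcal U_1,\dots,\mathcal U_{T-1}$ is exact if and only if each of its loads is $\mathcal B(f)$ for a chain-concave $f$. In that case, the greedy rule has zero loss with arbitrary tie-breaking.

*Proof:* Sufficiency follows from Proposition 1 by induction.

For necessity, fix a rule with zero loss and a load $\mathcal X$ in the menu. Put $f(A)=\max_{x\in\mathcal X}x(A)$. Given an ordering of the slots, choose $d$ to increase so steeply that each initial segment is a lower set of every profile in $d+\mathcal X$. By (2), the rule selects some $u\in\mathcal X$ that attains $f$ on all initial segments. If $A\cap A'$ and $A\cup A'$ are initial segments, then
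$$f(A\cap A')+f(A\cup A')=u(A)+u(A')\le f(A)+f(A').$$
So $f$ is submodular and $\mathcal X\subseteq\mathcal B(f)$.

Conversely, let $x\in\mathcal B(f)$. Label the slots so that $x_1\ge\dots\ge x_T$, and take $u$ for this ordering. Write $[k]=\{1,\dots,k\}$ and $c_k=u([k])-x([k])\ge0$. Present $c_k$ copies of $\mathcal U_k$ for each $k<T$, with base load
$$d=\gamma\mathbf 1-x-\sum_{k<T}c_k\mathbf 1_{[k]}$$
for a large integer $\gamma$. The profile $\gamma\mathbf 1-x$ is feasible, maximizes the sum over every $[k]$, and has every $[k]$ as a lower set. By (2), the rule reaches exactly this profile.

Using $\mathbf 1_{[k]}-e_k+e_{k+1}$ in place of $\mathbf 1_{[k]}$ would have produced $\gamma\mathbf 1-u$. So if $\mathcal X$ arrives next, the flat profile $\gamma\mathbf 1$ is feasible in hindsight. The rule can reach it only by selecting $x$. Hence $\mathcal X=\mathcal B(f)$.

Theorem 4.1(i) now shows that the menu is compatible. For $j\in A$ and $i\notin A$, the minor of $\mathcal U_{|A|}$ with $L=A-j$ and $K=\{i,j\}$ is connected. Thus $f_{L,K}$ is uniformly dense, which gives (4). $\blacksquare$

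### C. Classification of On/Off Loads

**Theorem 4.3:** For a menu of on/off loads, the following are equivalent.

1. The menu is exact.
2. The menu is compatible.
3. There is a partition of $\mathcal T$ into blocks such that every load is a direct sum of matroids on the blocks, and each block satisfies one of these conditions:
   - every load is uniform on the block;
   - there is one sparse paving matroid $M$ on the block such that every load is $M$, always off, or always on there.

If these conditions fail, the conclusion of Theorem 4.1(i) holds.

We prove 3 ⇒ 1 in Section IV-D and the other assertions here.

*Proof of 1 ⇒ 2 and of the last assertion:* By Theorem 4.1(i), it is enough to treat a load $\mathcal X$ that is not a matroid. Put $f(A)=\max_{x\in\mathcal X}x(A)$.

Suppose that for all $S\subseteq S'$ some $x\in\mathcal X$ attains both $f(S)$ and $f(S')$. As in Theorem 4.2, $f$ is then submodular. It is monotone with $f(\{t\})\le1$, so it is a matroid rank function. Its bases are the members of $\mathcal X$, a contradiction.

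Hence there are $S\subset S'$ with $x(S)+x(S')\le f(S)+f(S')-1$ for all $x\in\mathcal X$. Present $N$ copies of $\mathcal X$, with base load $0$ on $S$, $N$ on $S'\setminus S$, and $2N$ elsewhere. Both sets are lower sets of every feasible profile. Applying (2) to each gives $2\Delta_N\ge N$. $\blacksquare$

*Proof of 2 ⇒ 3:* There are three steps.

*Step 1: components align.* Let $M,M'$ belong to the menu, and let $C$ be a component of $M$ with $|C|\ge2$. We show that $C$ is a component of $M'$, consists of loops of $M'$, or consists of coloops of $M'$.

For $L\subseteq\mathcal T\setminus C$, the minor $M_{L,C}=M|C$ is connected. So $R=M'_{L,C}$ is uniformly dense. Let its rank be $\theta|C|$. Uniform density implies that every union $S$ of components of $R$ has rank $\theta|S|$.

Suppose that $R$ is disconnected and $0<\theta<1$. Take a component $S$, which has at least two elements, and $e\in S$. By Theorem 2.2, deleting or contracting $e$ keeps $M|C$ connected. The same operation must keep $R$ uniformly dense. Afterwards, $C\setminus S$ still has rank-to-size ratio $\theta$, whereas the ratio of $S-e$ is
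$$\frac{\theta|S|}{|S|-1}\quad\text{or}\quad\frac{\theta|S|-1}{|S|-1}.$$
Neither equals $\theta$, a contradiction.

Now suppose that $C$ lies in no single component of $M'$. Then $R$ is disconnected for every $L$, so its rank is always $0$ or $|C|$. Adding one element to $L$ changes this rank by at most one. The rank is therefore independent of $L$. Taking $L=\emptyset$ or $L=\mathcal T\setminus C$ shows that $C$ consists of loops or of coloops of $M'$, respectively.

Otherwise $C$ lies in a component $C'$ of $M'$. The set $C'$ consists neither of loops nor of coloops of $M$. Exchanging the roles of $M$ and $M'$ shows that $C'$ lies in a component of $M$, so $C'=C$.

Take as blocks all components of size at least two that occur in the menu, together with the remaining singletons. On each block, every load is connected, always off, or always on.

*Step 2: a connected matroid whose connected minors are all uniformly dense is sparse paving.* Let $M$ be a smallest counterexample, with rank function $\rho$ and rank $r$. After dualizing if necessary, it has a hyperplane $H$ with $|H|\ge r+1$. Let $Z$ be the complement of $H$. Connectedness gives $r\ge\rho(Z)\ge2$.

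If $r=2$, restrict $M$ to three elements of $H$ and two independent elements of $Z$. The result is connected. It is not uniformly dense, since $1<3\cdot2/5$. So $r\ge3$.

For $e\in H$, the set $H-e$ is a hyperplane of $M/e$ with at least $r$ elements. Thus $M/e$ is not sparse paving, and by minimality it is disconnected. By Theorem 2.2, $M\setminus e$ is connected, hence sparse paving. Its nonspanning set $H-e$ must then be a circuit with exactly $r$ elements. This holds for every $e\in H$, so $M|H$ is uniform of rank $r-1$ on $r+1$ elements.

Since $r\ge3$, the matroid $(M|H)/e$ is connected. So $H-e$ lies in one component of $M/e$. If that component met $Z$, it would be spanning. It would then be the whole ground set of $M/e$, because no element of $Z$ is a loop there. This is impossible, so $H-e$ is itself a component.

It follows that $Z$ has rank one in $M/e$, that is, $\rho(Z+e)=2$. As $\rho(Z)\ge2$, every $e\in H$ lies in the closure of $Z$. Therefore $r=2$, a contradiction.

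*Step 3: a nonuniform type excludes all other connected types.* Let $M,M'$ be connected restrictions of two loads to the same block $C$. Both are sparse paving by Step 2. Let $H$ be a forbidden set of $M'$.

Suppose that $H$ spans $M$. Choose $c\in C\setminus H$, let $K$ be the component of $M|(H+c)$ containing $c$, and put $L=(H+c)\setminus K$. Then $|K|\ge2$ and $M_{L,K}$ is connected. In $M'_{L,K}$, the set $K$ has rank $|K|-1$ and $K-c$ has rank $|K|-2$. This violates uniform density, because $|K|(|K|-2)<(|K|-1)^2$.

So $H$ does not span $M$. The same argument for the duals and $C\setminus H$ shows that $H$ is dependent in $M$. A dependent nonspanning set of a sparse paving matroid is a forbidden set. Hence the ranks agree and, by symmetry, so do the forbidden families. Thus $M=M'$. $\blacksquare$

**Corollary 1:** Suppose each load may use any $r$ slots of its own window $W$, where $0<r<|W|$. The menu is exact if and only if any two windows are equal or disjoint. Otherwise (3) holds on suitable instances for infinitely many $N$.

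*Proof:* The window of a load is its only component with more than one element, and the load is uniform on it. Apply Theorem 4.3. $\blacksquare$

### D. Solution Algorithm

Algorithm 1 schedules one copy of a sparse paving load on a block $C$. A profile is *blocked* by a forbidden set $H$ if every entry in $H$ is strictly below every entry in $C\setminus H$.

> **Algorithm 1** Smoothing with Forbidden Sets
>
> **Input:** The current profile $s$ on $C$, the demand $r$ with $0<r<|C|$, and the forbidden family.
>
> **Output:** An allowed set of $r$ slots.
>
> 1: Let $v$ be the $r$th smallest entry of $s$. Put $L=\{s<v\}$, $Q=\{s=v\}$, and $j=r-|L|$.
>
> 2: If $H=L\cup Q$ is forbidden, return $H-a+c$, where $a$ is a highest slot in $H$ and $c$ is a lowest slot outside $H$.
>
> 3: Otherwise, return an allowed set $L\cup J$ with $J\subseteq Q$ and $|J|=j$. If $|Q|=2j\ge4$, choose $J$ so that $L\cup(Q\setminus J)$ is also allowed.

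Line 2 applies exactly when $s$ is blocked. Its output is allowed because two forbidden sets cannot differ by one exchange. For the same reason, line 3 has an allowed candidate.

The extra requirement in line 3 can also be met. Take three $j$-subsets of $Q$ that share $j-1$ elements. At most one makes $L\cup J$ forbidden, and at most one makes $L\cup(Q\setminus J)$ forbidden. Each load thus needs $O(T)$ operations and a constant number of tests for membership in the forbidden family.

Let $B_1,B_2,\dots$ be the successive outputs.

**Proposition 2:** Suppose $s^n$ is blocked by $H$. Then for each $i\le n$, we have $|B_i\cap H|=r-1$, and $s^{i-1}$ is not blocked by any other forbidden set.

*Proof:* Suppose not, and let $i\le n$ be the last index at which the conclusion fails. For distinct $a,a'\in H$ and distinct $c,c'\notin H$, put
$$\psi(s)=s_a+s_{a'}-s_c-s_{c'}.$$
Each of $B_{i+1},\dots,B_n$ contains at least one of $a,a'$ and at most one of $c,c'$. Hence
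$$\psi(s^i)\le\psi(s^{i+1})\le\dots\le\psi(s^n)\le-2.\tag{5}$$

Suppose $s^{i-1}$ is blocked by $H'\ne H$. Then $H'$ is a lower set of $s^i$. Choosing $a,a'\in H\setminus H'$ and $c,c'\in H'\setminus H$ gives $\psi(s^i)\ge0$, contrary to (5).

Therefore $|B_i\cap H|\le r-2$, and $B_i=L\cup J$ was produced by line 3. Choose $a,a'\in H\setminus B_i$ and $c,c'\in B_i\setminus H$. Since $B_i$ is a lower set of $s^{i-1}$,
$$\psi(s^i)=\psi(s^{i-1})-2\ge-2.$$
Equality thus holds throughout (5). This has three consequences.

- In $s^{i-1}$, all four slots have the threshold value $v$ of line 1.
- In both $s^i$ and $s^n$, the entries at $(a,a',c,c')$ have the form $(u,u,u+1,u+1)$.
- Each of $B_{i+1},\dots,B_n$ consists of one of $a,a'$, one of $c,c'$, and all of $H\setminus\{a,a'\}$.

Going back from $s^n$ to $s^i$ therefore lowers the four entries by $(n-i)/2$. It lowers the other entries in $H$ by $n-i$ and leaves the rest unchanged. So $s^i$ is already blocked by $H$, and
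$$H=\{s^i\le v\}=L\cup(Q\setminus J).$$
It follows that $|Q|=2j$ and $j=|B_i\setminus H|\ge2$. This contradicts the requirement in line 3. $\blacksquare$

*Proof of 3 ⇒ 1 in Theorem 4.3:* Since $\Psi_v$ is additive over slots, the blocks can be treated separately. Blocks with uniform loads are covered by Proposition 1. Loads that are always off or always on only add constants. It remains to show that Algorithm 1 has zero loss on copies of one sparse paving matroid, with rank function $\rho$.

Assume that $s^n$ is least in $\mathcal S_n$. If $s^n$ is not blocked, then $B_{n+1}$ is a lower set of $s^n$. By Proposition 1, $s^{n+1}$ is least even in $\mathcal S_n+\mathcal U_r\supseteq\mathcal S_{n+1}$.

Suppose instead that $s^n$ is blocked by $H$. By Proposition 2, each of the first $n+1$ steps has selected $r-1$ lowest slots within $H$ and one lowest slot within $C\setminus H$. By Proposition 1, the two restrictions of $s^{n+1}$ are least for these two uniform problems. Also, $H$ is a lower set of $s^{n+1}$.

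We verify (1). If $v\le\min_{t\in C\setminus H}s^{n+1}_t$, use the tight set $A\subseteq H$ that (1) provides for the first uniform problem. Otherwise use $H\cup A'$, where $A'$ is the tight set provided for the second. These sets satisfy the inclusions in (1). They are tight for the original problem because
$$\rho(A)=\min\{|A|,r-1\},\qquad \rho(H\cup A')=r-1+\min\{|A'|,1\}.$$
Thus $s^{n+1}$ is least. $\blacksquare$

**Remark 2:** For $0<r<T$, the $r$-sets whose slot indices have a fixed sum modulo $T$ form a valid forbidden family, as does each subfamily [16]. Hence at least $2^{\binom Tr/T}$ different on/off loads of demand $r$ each form an exact menu. Only one of them is uniform. A related result is Bonin's theorem on cyclic orderings of sparse paving matroids [17], which yields balanced schedules from a constant base load.

### E. Sharpness of the Lower Bound

**Proposition 3:** Let $T\ge3$ and $\mathcal V=\{\mathbf 1-e_t:t<T\}$. The on/off menu $\{\mathcal U_1,\mathcal V\}$ is not compatible, but the greedy rule always satisfies
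$$\Delta_N\le\left\lceil\frac N{T-1}\right\rceil+1.$$

*Proof:* The matroid $\mathcal U_1$ is connected and $\mathcal V$ is not uniformly dense, so the menu is not compatible.

Subtract $\mathbf 1$ from the profiles in $\mathcal V$. A greedy step now either adds a unit to a lowest slot or removes a unit from a highest slot among the first $T-1$. Suppose there are $a$ additions and $b$ removals.

Within the first $T-1$ slots, both operations are greedy steps for uniform loads, up to a constant shift. By Proposition 1, performing $j$ additions and $b$ removals there gives a least profile, which is independent of their order up to rearrangement. Let $m_j$ be its minimum entry. This is nondecreasing in $j$.

Let $u$ be the number of units placed in slot $T$. Let $u^*$ be the corresponding number when all removals are served first. By Proposition 1, the latter run ends at a least profile. Up to rearrangement, the two final profiles differ by moving $|u-u^*|$ units. Hence $\Delta_N\le|u-u^*|$.

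Considering the last addition outside slot $T$ in either run gives
$$m_{a-w-1}\le d_T+w\qquad\text{for }w\in\{u,u^*\}\text{ with }w<a.\tag{6}$$
Considering the last addition to slot $T$ gives
$$m_{a-u^*}\ge d_T+u^*-1,\qquad m_{a-u}\ge d_T+u-1-\left\lceil\tfrac b{T-1}\right\rceil,\tag{7}$$
when $u^*>0$ and $u>0$, respectively. For the second inequality, all other slots are at least $d_T+u-1$ at that moment. Removals act on a highest slot, so bringing one slot $k\ge1$ units below this level takes more than $(T-1)(k-1)$ removals.

If $u<u^*$, then $m_{a-u^*}\le m_{a-u-1}$, and (6) and (7) give $u^*-u\le1$. If $u>u^*$, then $m_{a-u}\le m_{a-u^*-1}$, and they give $u-u^*\le\lceil b/(T-1)\rceil+1$. $\blacksquare$

## V. Numerical Examples

Example 1 shows that even identical loads can force a linear loss.

**Example 1:** Let $T=5$. Each load needs two slots, at most one of which lies in $\{1,2,3\}$. Take $d=(q,q,q,0,0)$. The profile can be flat after $q$ arrivals, but only if every load uses $\{4,5\}$. It can also be flat after $6q$ arrivals, but only if every load uses one of the first three slots. If $p$ of the first $q$ loads use one of these slots, then $\Delta_q\ge p$ and $\Delta_{6q}\ge q-p$. With $N=6q$, some loss is at least $N/12$.

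The next example illustrates Algorithm 1 and the need for its tie-breaking requirement.

**Example 2:** Let $T=5$ and $r=2$, and forbid $\{1,2\}$ and $\{3,4\}$. Table I shows one run. Every listed profile is least for the loads that have arrived.

| $n$ | Line used | $B_n$ | $s^n$ |
|---|---|---|---|
| 0 | | | $(0,1,2,2,3)$ |
| 1 | 2 | $\{1,3\}$ | $(1,1,3,2,3)$ |
| 2 | 2 | $\{2,4\}$ | $(1,2,3,3,3)$ |
| 3 | 2 | $\{1,5\}$ | $(2,2,3,3,4)$ |
| 4 | 2 | $\{1,3\}$ | $(3,2,4,3,4)$ |
| 5 | 3 | $\{2,4\}$ | $(3,3,4,4,4)$ |

TABLE I

Now let $T=4$, $r=2$, and $d=0$, and forbid only $\{1,2\}$. A greedy rule may begin with $\{3,4\}$, after which it can do no better than $(1,0,2,1)$. Line 3 excludes this choice. It may select $\{1,3\}$ and then $\{2,4\}$, which gives $(1,1,1,1)$.

The last example locates the boundary in Theorem 4.2.

**Example 3:** Let $T=3$, and consider a load with rate limits $\bar r=(2,3,4)$ and demand $R$. Its function is $f(A)=\min\{R,\bar r(A)\}$. For $R=4$, the increments along every maximal chain are nonincreasing. This load can join the menu of [1] without any loss, although it is not symmetric and hence not a sum of loads $\mathcal U_r$. For $R=5$, the chain $\emptyset\subset\{1\}\subset\{1,2\}$ has increments $2$ and $3$. Adding this load makes the menu incompatible, and (3) applies.

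## VI. Conclusion and Future Work

We have classified the on/off menus that admit exact sequential coordination, and found the largest exact menu containing the loads of [1]. Uniform loads and repeated sparse paving loads are the only on/off building blocks. Every other on/off menu has a worst-case loss of order at least $N/T$, and one such menu attains this order.

One case is not settled exactly. For a compatible multi-rate menu whose functions are not all chain-concave, we have proved only that the loss can be kept at most $T^2/8$. We do not know whether all such menus are exact. Example 2 shows that a proof would have to control tie-breaking.
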